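# A Classification of the Bayesian Models in Which Variational Inference Recovers the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) replaces a posterior $p$ by a tractable distribution $q$ that may fit it badly. Even so, when $p$ is even-symmetric and strictly log-concave, minimizing $\mathrm{KL}(q\|p)$ over any even location family returns the exact mean. We determine which smooth Bayesian models, in any dimension, have a guarantee of this kind for every data set. First, we classify the models whose posteriors are always even. They are products of a Gaussian model and a model for a reversible Markov jump process on a weighted graph. Second, for parameters reported through a curved map, such as a coordinatewise exponential, we show that exact recovery is equivalent to conjugacy and requires no symmetry. Third, we prove that products of these three types of model exhaust the possibilities. We assume neither log-concavity nor an exponential family. Both are conclusions.

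## 1 Introduction

Variational inference (VI) fits a simple distribution $q$ to a posterior $p$, usually by minimizing the reverse Kullback-Leibler divergence. The fitted variances are often wrong, while the fitted means are often accurate. A recent line of work explains this by symmetry. If $p$ is even about a point and strictly log-concave, then every even location family recovers the mean, whatever its covariance or its tails (Margossian and Saul, 2025). Margossian, Rankin and Saul (2025) give related guarantees for heavy-tailed targets, partial symmetries and $f$-divergences.

These results begin with a symmetric target. A statistician begins with a prior and a likelihood, and needs a guarantee that holds whichever data arrive. Margossian, Rankin and Saul (2025, Section 4) raise the question of when posteriors are symmetric, and their experiments point to two further gaps. VI recovers the mean of a funnel along a coordinate that has no symmetry. Their theory also says nothing about constrained parameters on their original scale. Behind all three issues is one question: *in which Bayesian models does VI return the exact posterior mean?*

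We answer this question for guarantees that hold across even location families. \Cref-free statements of the results are Theorems 1–3.

Theorem 1 lists the models whose posteriors are always even. Besides Gaussian models, there is one family for each weighted graph $(w_{ij})$, with negative log-likelihood
$$\sum_i c_i\sum_j w_{ij}e^{\beta_j-\beta_i}.$$
This is the likelihood of a reversible Markov jump process that spends time $c_i$ in state $i$. Detailed balance is therefore the only non-Gaussian source of even symmetry.

Theorem 2 concerns a single target. It shows that exact recovery forces symmetry along untransformed coordinates and conjugacy along transformed ones.

Theorem 3, our main result, combines the two. VI recovers the mean for all data and all even location families if and only if the model is a product of conjugate, Gaussian and reversible parts. It also shows that if these families always agree with one another, then they are always right.

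**Related work.** Marks et al. (2026) and Berthet et al. (2026) extend symmetry-based guarantees to general group actions. Chen and Tan (2026) reparameterize latent variables to reduce their skewness. Katsevich and Rigollet (2024) and Plummer (2026) study the asymptotic bias of VI. These works give sufficient conditions or error estimates, whereas we give necessary and sufficient conditions on the model.

The closest precedent for Theorem 1 comes from decision theory. Rukhin (1978) asked when a Bayes estimator is the same for all even loss functions, and described the one-parameter models with symmetric unimodal posteriors. Rukhin (1984) treated vector parameters through a functional equation of d'Alembert type, and showed that such models form a subclass of the exponential families. We know the second paper only in summary. We therefore claim no priority for $d=1$ or for the reduction to exponential polynomials in Lemma 2. To our knowledge the explicit list is new, including the graph structure and the exclusion of all other exponential polynomials.

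The sufficiency arguments use known identities. The stationarity condition $\mathbb E_q\nabla\log p=0$ is standard (Opper and Archambeau, 2009). The same identity under $p$ gives the posterior mean in conjugate models (Diaconis and Ylvisaker, 1979). The algebra in (3) below underlies the rate function of a reversible chain (Donsker and Varadhan, 1975) and the vertex-reinforced jump process (Sabot and Tarrès, 2015). Our main contribution lies in the converses.

## 2 Preliminaries

We first define exact recovery, then the three types of model, and then our assumptions.

### 2.1 Models and objective function

A model consists of a prior $\pi(z)$ on $\mathbb R^d$, possibly improper, and a likelihood $\pi(x\mid z)$. Its *terms* are the functions $\ell_{\rm pr}=-\log\pi$ and $\ell_x=-\log\pi(x\mid\cdot)$. A data set $D$ is a finite list of conditionally independent observations. Its posterior is $p\propto e^{-V_D}$, with *potential*
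$$V_D=\ell_{\rm pr}+\sum_{x\in D}\ell_x .$$

An *even location family* consists of the translates $q_\nu=q_0(\cdot-\nu)$ of an even density $q_0$. For a target with potential $V$,
$$\mathrm{KL}(q_\nu\|p)=\int V(\nu+h)\,q_0(h)\,dh+\text{const}. \tag{1}$$
We take $q_0$ bounded and compactly supported, so that the integral is always finite.

The parameter of interest is
$$\theta=\varphi(z)=(\psi(u),v),\qquad z=(u,v)\in\mathbb R^{d_1}\times\mathbb R^{d_2}.$$
Here $\psi$ is a smooth diffeomorphism onto an open subset of $\mathbb R^{d_1}$, which returns constrained parameters to their original scale (Kucukelbir et al., 2017). Either block may be absent.

**Definition 1 (Recovery of the mean).** VI is *family-independent* for $p$ if $\mathbb E_{q_\nu}\varphi$ takes the same value for every even location family and every minimizer of (1). VI *recovers the mean* if, in addition, $p$ is proper, $\mathbb E_p\varphi$ exists, and it equals this value.

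**Definition 2 (Curved map).** The map $\psi$ is *curved* at $u$ if the Hessians $\nabla^2\psi_1(u),\dots,\nabla^2\psi_{d_1}(u)$ are linearly independent and some linear combination of them is positive definite.

This is an open condition. A coordinatewise map is curved wherever all its second derivatives are nonzero. This covers the exponential and softplus maps everywhere, and the logistic map away from zero.

### 2.2 Conjugate, Gaussian and reversible terms

**Definition 3 (Conjugate function).** A function $A(u)$ is *conjugate to $\psi$* if $\nabla A=B\psi-a$ for a constant matrix $B$ and vector $a$.

The standard example is an exponential family with natural parameter $u$, cumulant function $K$ and mean parameter $\psi=\nabla K$. Its negative log-likelihoods and its Diaconis–Ylvisaker prior terms have the form $bK(u)-a\cdot u$, up to constants.

A *Gaussian* term is a convex polynomial of degree at most two.

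**Definition 4 (Reversible function).** Consider a graph on $\{1,\dots,n\}$ without isolated vertices, with weights $w_{ij}=w_{ji}$ that are positive on edges and zero otherwise. Let $\beta$ range over the vectors in $\mathbb R^n$ that sum to zero on each connected component. For $c\in[0,\infty)^n$, set
$$R_c(\beta)=\sum_i c_i\sum_j w_{ij}e^{\beta_j-\beta_i}. \tag{2}$$

If every $c_i$ is positive, put $b_i=\frac12\log c_i$. Pairing the two orientations of each edge gives
$$R_c(\beta)=2\sum_{i<j}w_{ij}\sqrt{c_ic_j}\,\cosh\big((\beta_j-b_j)-(\beta_i-b_i)\big). \tag{3}$$
So $R_c$ is strictly convex and even about the projection of $b$, although it depends linearly on $c$.

### 2.3 Regularity conditions

A function is *coercive* if it tends to $+\infty$ as $|z|\to\infty$. A smooth function $V$ is *regular* if it is coercive and has a unique minimizer $m(V)$, at which its Hessian is positive definite. We assume the following.

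* **(R1)** Every term is smooth and bounded below.
* **(R2)** For some data set $D_0$, the function $U=\sum_{x\in D_0}\ell_x$ is regular. We write $m_0=m(U)$.
* **(R3)** The scores $\nabla\ell_x(m_0)$ span $\mathbb R^d$ as $x$ varies.

These conditions allow heavy tails and multiple local modes. By *every posterior* we mean the posterior of every data set that contains $D_0$.

**Lemma 1 (Perturbation of a regular function).** *Let $V$ be regular, and let $W_1,\dots,W_r$ be smooth and bounded below. For small $t_j\ge0$, the function $V+\sum_jt_jW_j$ is regular. Its minimizer extends smoothly to a neighborhood of $t=0$, with partial derivatives $-\nabla^2V(m)^{-1}\nabla W_j(m)$ at $t=0$, where $m=m(V)$.*

*Proof.* Outside a small ball around $m$, the function $V$ exceeds its minimum by a fixed amount. For small $t$, all minimizers therefore lie in that ball. There the perturbed function is strongly convex, and the implicit function theorem applies. ∎

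## 3 Theoretical Guarantees

Section 3.1 classifies the symmetric models. Section 3.2 characterizes exact recovery for a single target. Section 3.3 combines the two. We write $\partial_k$ for the derivative in direction $k$.

### 3.1 Models with even symmetry

**Theorem 1 (Classification of symmetric models).** *Assume (R1)–(R3). Every posterior is even about some point if and only if there are a weighted graph and affine coordinates $z=(y,\beta)$ in which every term has the form*
$$\ell(z)=Q_\ell(y)+R_{c(\ell)}(\beta),$$
*with $Q_\ell$ Gaussian. Either block may be absent.*

Sufficiency follows from (3). Indeed, $V_D=Q+R_c$ is coercive, so $Q$ has a positive definite Hessian. Also each $c_i$ is positive, since otherwise $R_c$ stays bounded as $\beta_i$ decreases relative to the other coordinates. Thus $V_D$ is even and strictly convex.

For necessity we use three lemmas, each under the assumption that every posterior is even. Let $L$ be the real span of the terms and the constants. An *exponential polynomial* is a finite sum of functions $P(z)e^{\xi\cdot z}$, where $P$ is a polynomial and $\xi\in\mathbb C^d$.

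**Lemma 2 (Reduction to exponential polynomials).** *The space $L$ is finite-dimensional and consists of exponential polynomials. It contains an open convex cone $\mathcal C$ of regular functions, stable under adding constants, on which $m$ is an analytic submersion. For $V\in\mathcal C$, $W\in L$ and $m=m(V)$,*
$$V(z)=V(2m-z), \tag{4}$$
$$W(z)-W(2m-z)=2\,\partial_kV(z),\qquad k=\nabla^2V(m)^{-1}\nabla W(m). \tag{5}$$

*Proof.* Choose $x_1,\dots,x_d$ with linearly independent scores at $m_0$. Let $V=U+\sum_jt_j\ell_{x_j}$ with small rational $t_j\ge0$, and let $W$ be a term.

Suppose $W=\ell_x$ and $t\ge0$ is small and rational. Then $N(V+tW)+\ell_{\rm pr}$ is a posterior potential for infinitely many $N$. For large $N$ it is regular, so its center of symmetry is its minimizer. Dividing by $N$ and letting $N\to\infty$ shows that $V+tW$ satisfies (4). If instead $W=\ell_{\rm pr}$, then $V+tW$ satisfies (4) for a sequence of values $t=1/N$.

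In both cases, differentiating at $t=0$ gives (5). By continuity, (5) holds for all small $t_j\ge0$, and the corresponding points $m$ cover an open ball $O$.

The right side of (5) lies in the finite-dimensional space $E$ spanned by the first derivatives of $U,\ell_{x_1},\dots,\ell_{x_d}$. Hence the functions $W(2m-\cdot)$, $m\in O$, span a finite-dimensional space. Choose a sub-ball of $O$ for which this span has the smallest dimension. The concentric ball of half the radius gives the same span. That span is therefore invariant under small translations, and hence under all translations.

A finite-dimensional translation-invariant space of continuous functions consists of exponential polynomials (Anselone and Korevaar, 1964). So $W$ is an exponential polynomial. Differentiating (5) in $m$ also shows that each $(\partial_lW)(2m-\cdot)$ lies in $E$. Since $E$ does not depend on $W$, the space $L$ is finite-dimensional.

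Choose terms $W_1,\dots,W_r$, including $\ell_{\rm pr}$, that span $L$ together with the constants. For small $\varepsilon$, let
$$\mathcal C=\Big\{a+t_0U+\sum_jt_jW_j:\ a\in\mathbb R,\ 0<t_j<\varepsilon t_0\Big\}.$$
Its elements are regular. The map $m$ is analytic because the terms are, and it is a submersion by (R3). Take $t_0=1$ and rational coefficients for the likelihood terms. We have shown that (4) holds along a sequence of coefficients of $\ell_{\rm pr}$ tending to zero. Analyticity and then density give (4) on all of $\mathcal C$, and differentiation gives (5). ∎

The next lemma finds the graph. The center $m(V)$ turns out to have logarithmic and rational components, and these cannot cancel.

**Lemma 3 (Graph structure of the frequencies).** *There exist $V_*\in\mathcal C$, a graph, affine coordinates $(y,\beta)$ with $\beta$ as in Definition 4, and distinct real linear functionals $c_1,\dots,c_n$ on $L$ with $c_i(V_*)=1$, such that each $V\in L$ has the form*
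$$V=V_0(y)+\sum_{(i,j)}V_{ij}(y)\,e^{\beta_j-\beta_i}. \tag{6}$$
*The sum is over oriented edges. The polynomials $V_0,V_{ij}$ depend linearly on $V$, and $V_{ij}\neq0$ for $V=V_*$. The $y$-component $\bar y(V)$ of $m(V)$ is a rational function of $V$, and*
$$V_0(y)=V_0(2\bar y-y),\qquad c_j(V)\,V_{ij}(y)=c_i(V)\,V_{ji}(2\bar y-y). \tag{7}$$

*Proof.* Let $\Xi$ be the finite set of nonzero frequencies that occur in $L$. It is closed under complex conjugation. Write $V=\sum_{\xi\in\Xi\cup\{0\}}V_\xi(z)e^{\xi\cdot z}$. Then (4) becomes
$$V_\xi(z)=e^{-2\xi\cdot m}\,V_{-\xi}(2m-z). \tag{8}$$

*Step 1: the graph.* For $\xi\in\Xi$, compare in (8) the coefficients of a monomial of the highest degree that occurs in $V_\xi$ as $V$ varies. This shows that $e^{2\xi\cdot m(V)}$ is a ratio of two nonzero complex linear functionals of $V$.

Choose $V_*\in\mathcal C$ where none of these functionals vanishes, and move the origin to $m(V_*)$. Normalize the functionals to equal one at $V_*$, and list the distinct ones as $c_1,\dots,c_n$. Near $V_*$, each $\xi\in\Xi$ satisfies
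$$2\,\xi\cdot m(V)=\log c_j(V)-\log c_i(V) \tag{9}$$
for some $i,j$. We have $i\ne j$ because $m$ is a submersion.

Let $\mathbb F$ be the field of complex rational functions on $L$. The functions $1,\log c_1,\dots,\log c_n$ are linearly independent over $\mathbb F$. To see this, clear denominators in a relation and restrict it to a generic line through $V_*$. There $c_i=1+\gamma_it$ with distinct nonzero $\gamma_i$. Analytic continuation around $-1/\gamma_i$ shows that the coefficient of $\log c_i$ vanishes.

By (9) and the submersion property, a linear combination of frequencies vanishes exactly when the same combination of the vectors $e_j-e_i\in\mathbb C^n$ does. Thus $\Xi$ is identified with the oriented edges of a graph, and $-\xi$ with the reversed edge. Conjugating (9), and applying the same independence argument to the $c_i$ and their conjugates, shows that conjugation permutes the $c_i$.

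*Step 2: rationality.* Regard
$$V_0(z)=V_0(2\mu-z),\qquad c_jV_\xi(z)=c_iV_{-\xi}(2\mu-z)\quad(\xi\in\Xi) \tag{10}$$
as polynomial equations for $\mu$, with coefficients in $\mathbb F$. Let
$$I=\{k\in\mathbb F^d:\ \partial_kV_\xi=0\text{ for all }\xi\in\Xi\cup\{0\}\}.$$
In characteristic zero, a polynomial that is invariant under a translation is constant in that direction. Over any extension of $\mathbb F$, the solution set of (10) is therefore empty or a coset of the span of $I$.

The function $m$ is a solution in the field of meromorphic germs at $V_*$. By the Nullstellensatz there is a solution algebraic over $\mathbb F$. Averaging its Galois conjugates gives a solution $\mu\in\mathbb F^d$, and $m-\mu$ lies in the span of $I$.

Suppose $\eta$ lies in the $\mathbb F$-span of $\Xi$ and annihilates $I$. Then $\eta\cdot m=\eta\cdot\mu$ is rational, and Step 1 forces $\eta=0$. Hence $I$ together with
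$$Y=\{k\in\mathbb R^d:\ \xi\cdot k=0\text{ for all }\xi\in\Xi\}$$
spans $\mathbb F^d$.

*Step 3: the coordinates.* By Step 2, for each $k_0\in\mathbb R^d$ there is a rational vector $k=k(V)$, equal to $k_0$ modulo the span of $Y$, with $\partial_kV_\xi=0$ for all $\xi$. These equations are stable under conjugation, so we may take $k$ real.

Let $\dot k\in Y$ be its derivative in a direction $W\in L$. Differentiation gives
$$\partial_{\dot k}V_\xi+\partial_kW_\xi=0. \tag{11}$$
Applying $\partial_k$ yields $\partial_k^2W_\xi=0$. This holds for generic $V$, so differentiating it in $V$ gives $\partial_k\partial_{\dot k}W_\xi=0$. Applying $\partial_{\dot k}$ to (11) now gives $\partial_{\dot k}^2V_\xi=0$. Since $\dot k\in Y$, we obtain $\partial^2_{\dot k}V=0$, and regularity forces $\dot k=0$.

Thus $k$ is constant, and $\mathbb R^d=Y+X$, where $X$ is the space of directions along which every $W_\xi$ is constant for every $W\in L$. For $V\in\mathcal C$, coercivity prevents a nonzero vector in $Y$ from annihilating all the $V_\xi$. So the sum is direct, and $I$ is the $\mathbb F$-span of $X$. The $Y$-component of $m$ equals that of $\mu$, and is rational.

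*Step 4: the frequencies are real.* Suppose $\overline{c_l}=c_{l'}$ with $l\ne l'$, and put $\chi=e_l-e_{l'}$. Assign the value $\sqrt{-1}\,(\chi_j-\chi_i)$ to the edge $(i,j)$. By Step 1, this defines a nonzero linear functional on the span of $\Xi$. It commutes with conjugation, so it is represented by a real vector $k\in X$.

Every $\xi\cdot k$ is purely imaginary, so $V_*$ is bounded along the line $\mathbb Rk$. This contradicts coercivity. All $c_i$ and all $\xi$ are therefore real. Step 1 identifies $X$ with the space in Definition 4, with $\xi\cdot z=\beta_j-\beta_i$. Equation (10) becomes (7). ∎

It remains to bound the degrees in (6), and algebra alone cannot do this. For example, every polynomial
$$y_1^2+y_2^2-\tfrac14y_1^4+a\big(y_1y_2+\tfrac12y_1^3-y_1\big)-b\big(y_2+\tfrac12y_1^2\big)$$
is even about $(a/2,\ b/2-a^2/4)$. Integrability excludes such families, through the following lemma.

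**Lemma 4 (The center has simple real poles).** *Let $V\in\mathcal C$ be close to $V_*$, and suppose the denominator of $\bar y$ does not vanish at $V$. For every $W\in L$,*
$$\bar y(W+tV)=\bar y(V)+\sum_a\frac{r_a}{t-t_a}, \tag{12}$$
*with distinct real $t_a$ and real vectors $r_a$. Moreover, $\sum_ar_a$ is the derivative of $\bar y$ at $V$ in direction $W$.*

The proof is in Appendix A. It continues the Fourier transform of the posterior to complex potentials.

*Proof of necessity in Theorem 1.* Fix $V$ and $W$ as in Lemma 4, and write $\bar y(t)$ for (12).

We begin with an observation about polynomials $P$ and $S$. Suppose $(S+\epsilon P)(y+2r/\epsilon)$ has bounded coefficients in $y$ as $\epsilon\to0$. By Taylor's formula, the vanishing of the coefficient of $\epsilon^{-l}$ gives
$$(l+1)\,\partial_r^lS+2\,\partial_r^{l+1}P=0\qquad(l\ge1). \tag{13}$$
If the coefficients tend to zero, then (13) also holds for $l=0$. A bounded translation of $y$ affects neither hypothesis. We will apply this at a pole, with $\epsilon=t-t_a$ and $r=r_a$.

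*The edge polynomials are constant.* Along $\beta=s(e_j-e_i)$, the exponent of the edge $(i,j)$ is $2s$, and all other exponents are at most $s$. Since $V$ is bounded below, letting $s\to\infty$ gives $V_{ij}\ge0$.

Let $\kappa$ be the highest degree of $V_{ij}$ over $L$. The functionals $c_i$ and $c_j$ are not proportional. The degree-$\kappa$ part of (7) therefore shows that the leading forms of $V_{ij}$ and $V_{ji}$ are $c_i(V)T$ and $(-1)^\kappa c_j(V)T$, for a fixed form $T\ne0$.

Suppose $\kappa\ge1$. The part of (7) of degree $\kappa-1$ shows that $c_ic_j\,\partial_{\bar y}T$ is polynomial in $V$. Choose $W$ so that $\partial_{\sum_ar_a}T\ne0$, and so that $c_i$ and $c_j$ vanish at different points of the line $W+tV$. Each requirement excludes only a proper subspace of $L$.

Some residue $r=r_a$ then has $\partial_rT\ne0$, and exactly one of $c_i,c_j$ vanishes at $t_a$. After reversing the edge if necessary, we may assume it is $c_i$. By (7),
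$$(W+tV)_{ij}\big(2\bar y(t)-y\big)\longrightarrow0\qquad\text{as }t\to t_a .$$
The cases $l=0,1$ of (13) give $\partial_r^2V_{ij}=0$. A nonnegative polynomial that is affine in a direction is constant in that direction. Thus $\partial_rV_{ij}=0$, which contradicts $\partial_rT\ne0$.

Hence $\kappa=0$. Setting $w_{ij}=w_{ji}=T>0$, we have $V_{ij}=w_{ij}c_i(V)$ throughout $L$.

*The remaining polynomial is quadratic.* Put $P_t=W_0+tV_0$ and $\partial_a=\partial_{r_a}$. By (7), the polynomial $P_t(2\bar y(t)-y)$ stays bounded at each pole. The cases $l=1,2$ of (13) give
$$\partial_aP_{t_a}=-\partial_a^2V_0,\qquad \partial_a^2P_{t_a}=0. \tag{14}$$

A fixed polynomial that is even about every $\bar y(t)$ is invariant under the translations $2\bar y(t)-2\bar y(t')$. By (12), it is constant along every residue.

By (14), this applies to $\partial_a^2V_0=\partial_a^2P_t/(t-t_a)$. The first equation in (14) then gives $\partial_b\partial_aP_{t_a}=0$ for every $b$. So it also applies to $\partial_b\partial_aV_0=\partial_b\partial_aP_t/(t-t_a)$.

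We conclude that $\partial_k^3V_0=0$ for $k=\sum_ar_a$. As $W$ varies, $k$ takes every value in $Y$. Hence $V_0$ has degree at most two. This holds on an open set of $V$, and so on all of $L$. Finally, each term is bounded below, so its quadratic part is convex and its coefficients $c_i$ are nonnegative. ∎

**Corollary 1 (Consequences of even symmetry).** *Assume (R1)–(R3), and suppose every posterior is even.*

1. *Every posterior is proper and strictly log-concave.*
2. *If $d\ge2$ and one of these posteriors is elliptically symmetric, then all of them are Gaussian.*
3. *Any $d+1$ functions in $L$ satisfy a nontrivial polynomial relation.*

*Proof.* For the first claim, we showed after Theorem 1 that $V_D$ is strictly convex and coercive.

For the second, suppose the graph is present. The exponential growth rate of $V_D$ in a direction $(y,\beta)$ is then the largest value of $|\beta_j-\beta_i|$ over edges. This function is nonzero and piecewise linear. Elliptical symmetry would make it a Euclidean norm, which is impossible for $d\ge2$.

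For the third, take the coordinates of $y$ and the functions $e^{\beta_j-\beta_i}$ along a spanning forest. Every element of $L$ is a rational function of these $d$ quantities. ∎

### 3.2 Guarantees for a single target

We now allow nonlinear $\psi$. We first give sufficient conditions for exact recovery.

**Lemma 5 (Recovery from conjugacy and symmetry).** *Let $V=V_1(u)+V_2(v)$ be smooth and coercive. Suppose $V_1$ is conjugate to $\psi$, and $V_2$ is strictly convex and even about some point. Then VI recovers the mean.*

*Proof.* Write $\nabla V_1=B\psi-a$. The matrix $B$ is invertible, since otherwise some directional derivative of $V_1$ would be constant, contradicting coercivity. The Hessian $B\nabla\psi$ is therefore nonsingular everywhere. It is positive semidefinite at a minimizer, so it is positive definite everywhere.

Thus $e^{-V_1}$ is log-concave and decays exponentially. Its gradient is integrable, because its variation on any line is twice its maximum on that line. Hence $\mathbb E_p\nabla V_1=0$. Stationarity of (1) gives $\mathbb E_{q_\nu}\nabla V_1=0$. Both expectations of $\psi$ therefore equal $B^{-1}a$.

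The $v$-part of (1) is strictly convex and even about the center of $V_2$. So $\nu_v$ is that center, which is also $\mathbb E_pv$. ∎

The proof applies to any even base density for which (1) is finite and can be differentiated under the integral. A minimizer over a location-scale family also minimizes over its own translates. Under the same proviso, the lemma therefore covers factorized and full-rank Gaussian VI.

The converse shows that conjugacy, symmetry and the independence of the two blocks are all necessary.

**Theorem 2 (Exact recovery forces conjugacy and symmetry).** *Let $V$ be regular, and let $\psi$ be curved at the $u$-component of $m(V)$. If VI is family-independent, then $V=V_1(u)+V_2(v)$, where $V_1$ is conjugate to $\psi$ and $V_2$ is even about its minimizer.*

*Proof.* Let $\bar\theta$ be the common estimate, and put $\sigma_h=\delta_h+\delta_{-h}$. Consider measures $\rho=\delta_0+\sum_jt_j\sigma_{h_j}$ with small $t_j\ge0$. By Lemma 1, the function $\int V(\cdot+h)\,d\rho(h)$ is regular. Let $\nu$ be its minimizer.

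Normalizing $\rho$ and convolving it with a narrow even bump gives an admissible base density. The resulting minimizers converge to $\nu$ as the bump shrinks. Therefore
$$\int\nabla V(\nu+h)\,d\rho=0,\qquad \int\big(\varphi(\nu+h)-\bar\theta\big)\,d\rho=0. \tag{15}$$
In particular, $\bar\theta=\varphi(m(V))$ and $\nu_v=\bar\theta_v$.

Let $H=\int\nabla^2V(\nu+h)\,d\rho$ and $G=\int\nabla\psi(\nu_u+h_u)\,d\rho$. Both are invertible for small $t_j$. Add $t\sigma_h$ to $\rho$, for any fixed $h$, and differentiate (15) at $t=0$. Eliminating the derivative of $\nu$ gives
$$\nabla V(\nu+h)+\nabla V(\nu-h)=H\begin{pmatrix}G^{-1}e(h_u)\\0\end{pmatrix}, \tag{16}$$
where $e(h_u)=\psi(\nu_u+h_u)+\psi(\nu_u-h_u)-2\bar\theta_u$.

*Step 1: the potential splits.* The left side of (16) is the gradient in $h$ of $V(\nu+h)-V(\nu-h)$. Its $u$-component does not depend on $h_v$. Its $v$-component, $H_{vu}G^{-1}e(h_u)$, therefore does not depend on $h_u$. The Hessians of the $\psi_i$ at $\nu_u$ are linearly independent, so $H_{vu}=0$. By (16), $\nabla_vV$ is odd about $\nu$.

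At $\rho=\delta_0$, the derivative of $\nu_u$ in direction $\sigma_h$ is $-G^{-1}e(h_u)$. These vectors span $\mathbb R^{d_1}$, again by linear independence of the Hessians. The attainable points $\nu_u$ therefore cover an open set.

Composing reflections about two such points shows that $\nabla_vV$ is invariant under small translations of $u$. Hence $V=V_1(u)+V_2(v)$, and $V_2$ is even about $\bar\theta_v$.

*Step 2: $V_1$ is conjugate.* Choose affine coordinates for $u$ in which $V_1$ has its minimum at $0$ and $\nabla^2V_1(0)=I$. Let $\omega(u)=\frac12(V_1(u)-V_1(-u))$, and let $g$ be any component of
$$\psi-\psi(0)-\nabla\psi(0)\,\nabla V_1 .$$
Equation (16) at $\rho=\delta_0$ says that $g$ is odd. Equivalently,
$$\tfrac12\big(\psi(u)+\psi(-u)\big)-\psi(0)=\nabla\psi(0)\,\nabla\omega(u). \tag{17}$$
Also $\nabla g(0)=0$, so $g(u)=O(|u|^3)$.

Take $\rho=\delta_0+\epsilon\sigma$, where $\sigma=s\sigma_h+s'\sigma_{h'}$ with $s,s'\ge0$ and $h,h'\in\mathbb R^{d_1}$. Then $\nu_u=-\epsilon\int\nabla\omega\,d\sigma+O(\epsilon^2)$. By (15),
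$$0=\int g(\nu_u+\cdot)\,d\rho=-\epsilon^2\int\nabla g\,d\sigma\cdot\int\nabla\omega\,d\sigma+O(\epsilon^3).$$
Both gradients are even. The coefficient of $ss'$ therefore gives
$$\nabla g(h)\cdot\nabla\omega(h')+\nabla g(h')\cdot\nabla\omega(h)=0. \tag{18}$$

By (17), the values of $\nabla\omega$ span $\mathbb R^{d_1}$. So (18) implies $\nabla g=J\nabla\omega$ for a constant antisymmetric matrix $J$. The matrix $\nabla^2g=J\nabla^2\omega$ is symmetric, which means that $J$ anticommutes with $\nabla^2\omega$. By cyclicity of the trace,
$$\operatorname{tr}(J^\top J\,\nabla^2\omega)=0\quad\text{everywhere}.$$

Differentiating at zero and using (17), we obtain $\operatorname{tr}(J^\top J\,\nabla^2\psi_i(0))=0$ for all $i$. Some combination of these Hessians is positive definite, so $J=0$. Thus $g=0$ for every component, and $\nabla V_1$ is an affine function of $\psi$. ∎

### 3.3 Guarantees for every data set

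We can now state the main result.

**Theorem 3 (Classification of models with exact recovery).** *Assume (R1)–(R3), and let $\psi$ be curved at the $u$-component of $m_0$. The following are equivalent.*

1. *VI recovers the mean of every posterior.*
2. *VI is family-independent for every posterior.*
3. *There are a weighted graph and affine coordinates $v=(y,\beta)$ in which every term has the form*
$$\ell(u,y,\beta)=A_\ell(u)+Q_\ell(y)+\sum_ic_i(\ell)\sum_jw_{ij}e^{\beta_j-\beta_i},$$
*where $A_\ell$ is conjugate to $\psi$, $Q_\ell$ is Gaussian, and $c_i(\ell)\ge0$.*

*Proof.* The first statement implies the second by definition. The third implies the first by Lemma 5, since the $v$-part of each posterior potential is even and strictly convex.

Assume the second statement. By Lemma 1, Theorem 2 applies for large $N$ to each of
$$NU+\ell_{\rm pr},\qquad (N+1)U+\ell_{\rm pr},\qquad NU+\ell_{\rm pr}+\ell_x .$$
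The sums of a conjugate function of $u$ and an arbitrary function of $v$ form a vector space. Taking differences shows that every term lies in this space.

The $v$-parts of the terms inherit (R1)–(R3). The proof of Theorem 1 used symmetry only for the data sets in Lemma 2. By Lemma 1, we may take the perturbations there small enough that the full potentials are regular, with minimizers where $\psi$ is curved. Theorem 2 makes their $v$-parts even. The proof of Theorem 1 then gives the stated form. ∎

**Remark 1 (The conjugate part is an exponential family).** Let $K$ be the $u$-part of $U$. By the proof of Lemma 5, $\psi$ is an affine function of $\nabla K$. Hence $\nabla A_\ell=B\nabla K-a$ for some $B$ and $a$.

Choose coordinates in which $\nabla^2K=I$ at its minimizer. Since $B\nabla^2K$ is symmetric everywhere, $B$ is symmetric and commutes with $\nabla^2K$. So $K$ splits as $\sum_sK_s(u_s)$ over the eigenspaces of $B$, and
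$$A_\ell=\sum_sb_sK_s(u_s)-a\cdot u+\text{const}.$$
This is the standard conjugate form, with independent blocks allowed to have different sample sizes.

### 3.4 Related guarantees

Corollary 1 locates the existing guarantees within the class of models studied here. The log-concavity assumed by Margossian and Saul (2025) is automatic when every posterior is even. Elliptical symmetry for every data set, which would guarantee the correlation matrix, occurs for $d\ge2$ only when the posterior is Gaussian.

The same reasoning applies to the partial symmetries of Margossian, Rankin and Saul (2025). Fix the asymmetric coordinates, and suppose the conditional model satisfies (R1)–(R3). If every conditional posterior is even, that model has the form in Theorem 1. If it is elliptical along at least two coordinates, it is conditionally Gaussian.

Their heavy-tailed guarantees remain relevant to individual targets. They also apply to marginal posteriors such as the Student-t, for which the observations are no longer independent given the retained parameters.

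## 4 Examples

### 4.1 Reversible Markov jump processes

Consider a process on a connected graph that jumps from $i$ to $j$ at rate $w_{ij}e^{\beta_j-\beta_i}$, with known symmetric weights. It is reversible, with unknown stationary probabilities proportional to $e^{2\beta_i}$.

Let an observation be one excursion from a fixed state back to itself. Along a closed path, the factors $e^{\beta_j-\beta_i}$ contributed by the jumps cancel. The likelihood is therefore proportional to $e^{-R_c(\beta)}$, where $c_i$ is the time spent at $i$.

Take a flat prior, and suppose every state has been visited. By (3),
$$\mathbb E_p(\beta_j-\beta_i)=\tfrac12\log(c_j/c_i),$$
and every even location family returns this value. This holds on every graph, although the posterior is not Gaussian.

### 4.2 Conjugate models on the original scale

Let the posterior of $\theta$ be $\mathrm{Gamma}(a,b)$, and let $u=\log\theta$. Then $V'(u)=be^u-a$, so Gaussian VI on the log scale gives $\mathbb E_q\theta=a/b$ exactly, however skewed the posterior. The same holds for beta posteriors in logit coordinates and Dirichlet posteriors in softmax coordinates.

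The divergence matters here. Minimizing the forward KL divergence matches the first two moments of $u$. The resulting estimate of the gamma mean tends to infinity as $a\to0$, while the true mean tends to zero.

Symmetry cannot explain these guarantees in any coordinates. For Poisson observations with natural parameters $u_i$, the space $L$ contains $u_1,\dots,u_d$ and $\sum_ie^{u_i}$. For Bernoulli observations, the last function is replaced by $\sum_i\log(1+e^{u_i})$. In both cases these $d+1$ functions satisfy no polynomial relation. By Corollary 1, no data-independent diffeomorphism of $\mathbb R^d$ makes every posterior even, for any prior that satisfies (R1) in the new coordinates.

### 4.3 The funnel

The funnel in the experiments of Margossian, Rankin and Saul (2025) has independent $\mu,\tau\sim\mathcal N(0,1)$ and
$$\vartheta\mid\mu,\tau\sim\mathcal N(\mu\mathbf 1,e^{2\tau}M),\qquad \vartheta\in\mathbb R^n .$$
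A variant of Lemma 5 explains why full-rank Gaussian VI recovers the mean along the asymmetric coordinate $\tau$.

Put $\zeta=\vartheta-\mu\mathbf 1$. The map $(\mu,\tau,\zeta)\mapsto(\mu+r,\tau+s,e^s\zeta)$ preserves the Gaussian family and the standardized variable $e^{-\tau}\zeta$. It raises the entropy of $q$ by $ns$, which cancels the change in the term $n\tau$ of the potential. The divergence therefore changes by
$$r\,\mathbb E_q\mu+s\,\mathbb E_q\tau+\tfrac12(r^2+s^2).$$
At any minimizer, $\mathbb E_q\mu=\mathbb E_q\tau=0$.

Subtracting from $\zeta$ its conditional mean given $(\mu,\tau)$ also preserves the family and the entropy. It strictly lowers the divergence unless that conditional mean is zero. Hence $\mathbb E_q\vartheta=0$ as well, and the whole mean vector is exact.

## 5 Discussion

We have classified the smooth models in which VI recovers the posterior mean for every data set and every even location family. Symmetry accounts for Gaussian models and reversible Markov models. Conjugacy accounts for the rest, and applies to parameters on their original scale. In practice, this favors natural coordinates for conjugate blocks, even when the posterior is strongly skewed in those coordinates.

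The classification has two limits. The first is the form of $\varphi$, which must be a product of a curved map and the identity. We have not classified exact recovery for arbitrary diffeomorphisms.

The second is that we require exactness across location families, and hence for every fixed variational covariance. A family whose covariance is optimized can be exact in further cases. The funnel is one such case, and symmetries other than reflection in a point give others (Marks et al., 2026). Classifying the models that are exact for full-rank Gaussian VI alone remains open.

## References

Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proceedings of the American Mathematical Society* 15.

Berthet, Q., Bartlett, P., Elie, R. and Wu, Y.-H. (2026). Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111.

Chen, A. and Tan, L. S. L. (2026). Generalized reparametrized variational Bayes with skew-symmetric normalization. arXiv:2607.16698.

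Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators II*. Springer.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52.

Kucukelbir, A., Tran, D., Ranganath, R., Gelman, A. and Blei, D. M. (2017). Automatic differentiation variational inference. *Journal of Machine Learning Research* 18.

Margossian, C. C., Rankin, I. E. and Saul, L. K. (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064.

Margossian, C. C. and Saul, L. K. (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*. arXiv:2410.11067.

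Marks, D., Paccagnan, D. and van der Wilk, M. (2026). Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation* 21.

Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Rukhin, A. L. (1978). Universal Bayes estimators. *Annals of Statistics* 6.

Rukhin, A. L. (1984). Universal estimators of a vector parameter. *Journal of Multivariate Analysis* 14.

Sabot, C. and Tarrès, P. (2015). Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. *Journal of the European Mathematical Society* 17.

## A Supporting Proofs

This appendix proves Lemma 4. Adding a constant to $V$ does not change $\bar y$, so we assume $V\ge0$. Positive constants $c$ and $C$ may change from line to line, and $\imath=\sqrt{-1}$.

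### A.1 Growth of the potential

We first show that, for some $N$,
$$\int e^{-sV(z)}\,dz\le C(1+s^{-N})\qquad(s>0). \tag{19}$$

Let $W'\in L$. Since $\mathcal C$ is open, $V\pm\epsilon W'$ is bounded below for small $\epsilon$. Hence $|W'|\le C(1+V)$. Every direction $k$ occurs in (5), so (4) and (5) give $|\nabla V|\le C(1+V)$. Consequently,
$$\sup_{|h|\le1}|V(z+h)|\le C(1+V(z)).$$

The functions $h\mapsto V(z+h)$ lie in one finite-dimensional space of exponential polynomials. On this space, the supremum over the unit ball is equivalent to any norm on the coefficients. Writing $\|\cdot\|$ for a coefficient norm, we obtain from (6)
$$\|V_0(y+\cdot)\|+\sum_{(i,j)}e^{\beta_j-\beta_i}\,\|V_{ij}(y+\cdot)\|\le C(1+V(z)). \tag{20}$$

Each $V_{ij}$ is nonzero, and translation preserves its leading form. Thus $\|V_{ij}(y+\cdot)\|\ge c$. Using both orientations of an edge gives $e^{|\beta_j-\beta_i|}\le C(1+V(z))$. Substituting this back into (20) gives
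$$|\beta|\le C\log(2+V(z)),\qquad V(y,0)\le C(1+V(z))^2 .$$

A coercive real polynomial is at least $c|y|^\delta-C$ for some $\delta>0$. This is a standard consequence of the Tarski–Seidenberg theorem (Hörmander, 1983, Appendix A.2). Applying it to $V(y,0)$ shows that $V(z)\ge c|z|^{\delta'}-C$ for some $\delta'>0$, which proves (19).

Every element of $\mathcal C$ is at least $\epsilon V-C$ for some $\epsilon>0$. By convexity of $\mathcal C$, this bound is locally uniform.

### A.2 Poles of the center

Let $\eta$ be a real vector of the same dimension as $y$. By Section A.1,
$$Z(S,\eta)=\int e^{\imath\eta\cdot y-S(z)}\,dz$$
is holomorphic in $S$ on the tube $\mathcal C+\imath L$. For real $S\in\mathcal C$, the substitution $z\mapsto2m(S)-z$ gives
$$Z(S,\eta)=e^{2\imath\eta\cdot\bar y(S)}\,Z(S,-\eta).$$
By analytic continuation, this holds throughout the tube, away from the zeros of the denominator of $\bar y$.

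For $\operatorname{Im}t>0$, the function $S=-\imath(W+tV)$ lies in the tube. Put $F_\eta(t)=Z(S,\eta)$ and $\bar y(t)=\bar y(W+tV)$. Since $\bar y$ is homogeneous of degree zero, and by (19),
$$F_\eta(t)=e^{2\imath\eta\cdot\bar y(t)}F_{-\eta}(t),\qquad |F_{\pm\eta}(t)|\le C\big(1+(\operatorname{Im}t)^{-N}\big). \tag{21}$$
We may take $N$ to be an integer.

As $s\to\infty$, the probability density proportional to $e^{-sV}$ concentrates at $m(V)$. Hence $F_0(\imath s)/\int e^{-sV}$ tends to $e^{\imath W(m(V))}\ne0$. By continuity, neither $F_\eta$ nor $F_{-\eta}$ is identically zero when $\eta$ is small. Fix such an $\eta$.

*The poles are real.* A pole of $\eta\cdot\bar y(t)$ in the upper half-plane would give the meromorphic function $F_\eta/F_{-\eta}$ an essential singularity. This is impossible. The function $\eta\cdot\bar y(t)$ is rational with real coefficients, so it has no pole in the lower half-plane either.

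*The poles are simple.* Suppose $t_0$ is a real pole of order $\kappa\ge2$, and substitute $t=t_0-1/w$. On the half-plane $\operatorname{Im}w\ge1$ we have $\operatorname{Im}t\ge|w|^{-2}$. By (21), the functions
$$G_\pm(w)=w^{-2N}F_{\pm\eta}(t_0-1/w)$$
are holomorphic and bounded there.

We have $\eta\cdot\bar y=aw^\kappa+O(|w|^{\kappa-1})$ with real $a\ne0$. Because $\kappa\ge2$, there is a sector inside the upper half-plane on which $\operatorname{Im}(aw^\kappa)\ge c|w|^\kappa$. By (21), $|G_+(w)|\le Ce^{-c|w|^2}$ for large $w$ in that sector.

Fix $w_0$ with $\operatorname{Im}w_0>1$, and consider the half-disc $\{|w-\imath|<R,\ \operatorname{Im}w>1\}$. For large $R$, the part of its circular boundary inside the sector has harmonic measure at least $c/R$ from $w_0$. Since $\log|G_+|$ is subharmonic,
$$\log|G_+(w_0)|\le C-cR .$$
Letting $R\to\infty$ gives $G_+(w_0)=0$. Thus $F_\eta\equiv0$, a contradiction.

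These conclusions hold for all small $\eta$, so every pole of $\bar y(t)$ is real and simple. Finally, $\bar y(t)=\bar y(V+W/t)$ is regular at infinity, with value $\bar y(V)$. Its partial fraction expansion is (12), and the coefficient of $1/t$ identifies $\sum_ar_a$. ∎
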